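\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remm}{Remark}
\newtheorem{exx}{Example}
\newenvironment{remark}{\begin{remm}\rm}{\hfill$\diamond$\end{remm}}
\newenvironment{example}[1]{\begin{exx}[#1]\rm}{\hfill$\lrcorner$\end{exx}}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
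\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{#1}}.}

\title{\LARGE\bf A Sharp Volume Criterion for Quantized Control of Constrained Discrete-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how coarsely the inputs of a stabilizable discrete-time linear system can be quantized under hard constraints. The state and the input must remain in a compact convex neighborhood of the origin. Each of the $m$ inputs lies on a uniform grid shifted by an arbitrary, measured, time-varying offset. Let $\Lambda$ be the growth rate of the volume of the unquantized input sequences that satisfy the constraints. The product of the quantization steps cannot exceed $\Lambda$, even if all future offsets are known. We prove that, with a suitable choice of the individual steps, every product below $\Lambda/\e^m$ is achieved by rounding a memoryless piecewise affine law, with an invariant polytope as a certificate. Both constants are optimal, and neither depends on the order of the plant or on the constraints. For single-input plants, it follows that the white-noise model of quantization yields achievable hard bounds in every norm, up to an absolute factor. Linear quantizers and quadratic Lyapunov functions can each be conservative by an unbounded factor.
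\end{abstract}

\begin{IEEEkeywords}
Quantized systems, constrained control, Lyapunov methods, set invariance.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Motivation and background}
\IEEEPARstart{A}{ctuators} built from switches or low-resolution converters apply only discrete values. The resulting loops are discontinuous, and it is hard to tell whether a failed design is due to the actuator or to the design method. Ferrante and Valmorbida \cite{FV} describe binary and ternary loops by set-valued step functions and certify their stability with nonquadratic Lyapunov functions. They close by raising the question of what nonquadratic functions gain for sector-bounded nonlinearities without slope restrictions. We consider the design problem behind that question: how coarse may an actuator be, and which Lyapunov functions are needed to approach this limit?

Existing answers restrict the controller or the specification. The coarsest quantizer for quadratic stabilization is found in \cite{EM,FX}. Data-rate theorems are exact, but they concern stabilization by decoders with memory and do not prescribe a constraint set \cite{TM,KPRS}. Invariant hypercubes for fixed input sets are studied in \cite{PB}. The peak output error caused by quantization is minimized over quantizers with linear dynamics in \cite{AS}, although nonlinear laws can improve peak performance \cite{St}. Set-theoretic methods produce polyhedral Lyapunov functions by a backward recursion \cite{Bl}, but do not say beforehand for which steps the recursion succeeds. Finally, one may replace the rounding error by white noise \cite{Be}, which by itself gives no hard bound.

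\subsection{Contributions and Outline of the Paper}
We consider the constrained system
\begin{equation}\label{eq:sys}
x^+=Ax+Bu,\qquad u\in w+\Delta\Z^m,\qquad (x,u)\in\cZ,
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, the set $\cZ$ is convex, and $\Delta=\diag\{\delta_1,\dots,\delta_m\}$ collects the positive \emph{steps}. The \emph{offset} $w$ is an arbitrary measured signal, such as the negative of a command that the actuator has to reproduce. Now drop the quantization, and let $\Lambda$ be the growth rate of the volume of the input sequences that respect $\cZ$. Under Assumption~\ref{as} below, we prove that
\begin{equation}\label{eq:main}
\e^{-m}\Lambda\ \le\ \sup\det\Delta\ \le\ \Lambda ,
\end{equation}
where the supremum is over the steps for which the constraints can be met forever, whatever the offsets. The paper is organized around the following contributions.
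\begin{itemize}
\item Section~\ref{sec:setting} states the problem and relates the volume of a convex body to the lengths of its chords.
\item Section~\ref{sec:main} proves \eqref{eq:main} and the optimality of both constants. The upper bound allows unlimited preview, while the lower bound uses only memoryless laws and invariant polytopes.
\item Section~\ref{sec:eval} estimates $\Lambda$ for symmetric constraints. With one input, $7.6$ times the median predicted by the white-noise model is an achievable hard bound, in any norm.
\item Section~\ref{sec:quad} treats finite alphabets. For single-input plants with no eigenvalue in the open unit disc and a fixed $|\det A|>1$, the number of levels needed by invariant ellipsoids diverges with the order. The number needed by invariant polytopes stays bounded.
\item Section~\ref{sec:ex} gives three examples. In one of them every linear time-invariant quantizer loses a factor of order at least $\sqrt{n/\ln n}$.
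\end{itemize}

The closest techniques come from discrepancy theory. Keeping only the long chords of a convex body is a device of Banaszczyk and Szarek \cite{BS} and Banaszczyk \cite{Ba}, who track Gaussian measure. Guo, Fang, and Lu \cite{GFL} track directional variation in their proof of the Koml\'os conjecture. Exponential lower bounds on measure classically give only partial roundings; see \cite{Gi}. Our main observation is that time invariance removes this limitation. Volume yields a strategy whose steps vary in time and have a large geometric mean, and the average of its time shifts is a stationary strategy whose steps are the arithmetic means. Minkowski sums have been used before to build invariant sets \cite{RKMK}, and volume growth rates appear in the study of timed languages \cite{ABD} and constrained channels \cite{JA}.

\subsection{Notation}
Sums of sets are Minkowski sums, $\inte C$ is the interior of $C$, and $C$ is \emph{symmetric} if $C=-C$. A \emph{convex body} is a compact convex set with nonempty interior. Lebesgue measure in the ambient space is denoted by $\vol$, and the single point of $\R^0$ has volume one. The Euclidean norm is $|\cdot|$, and $|\cdot|_1$, $|\cdot|_\infty$ have their usual meaning. Subscripts $k$ indicate time and subscripts $i$ indicate input channels. We use the Brunn--Minkowski inequality \cite{Ga} in the form
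\begin{equation}\label{eq:BM}
\vol\big((1-\theta)C+\theta C'\big)\ge(\vol C)^{1-\theta}(\vol C')^{\theta}
\end{equation}
for compact convex $C,C'$ and $\theta\in(0,1)$. In particular, $\vol\frac12(C-C)\ge\vol C$.

\section{Problem setting and Key results}\label{sec:setting}
\subsection{Modeling and structural properties}
The following assumption is in force throughout.
\begin{assumption}\label{as}
The pair $(A,B)$ is stabilizable, and $\cZ\subset\R^{n+m}$ is a convex body with $0\in\inte\cZ$.
\end{assumption}
Hence we can fix a gain $K$, a small ellipsoid $\cE$ centered at the origin, and numbers $\rho\in(0,1)$ and $c>0$ such that
\begin{subequations}\label{eq:E}
\begin{align}
&(x,Kx)\in\cZ,\quad (A+BK)x\in\rho\cE&&\forall x\in\cE,\label{eq:Ea}\\
&x\in c\cE,\quad Ax+Bu\in c\cE&&\forall (x,u)\in\cZ.\label{eq:Eb}
\end{align}
\end{subequations}
We compare two notions of feasibility. The first places no restriction on the controller, not even causality.

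\begin{definition}\label{def:adm}
The matrix $\Delta$ is \emph{admissible} if there is an initial state with the following property. For every sequence $(w_k)_{k\ge0}$ in $\R^m$, there are inputs $u_k\in w_k+\Delta\Z^m$ such that $(x_k,u_k)\in\cZ$ for all $k\ge0$.
\end{definition}

\begin{definition}\label{def:cert}
The matrix $\Delta$ is \emph{certified} if there are a polytope $\Omega\subset\R^n$ with nonempty interior and continuous piecewise affine functions $\kappa_i\colon\R^{n+i-1}\to\R$ such that
\begin{equation}\label{eq:hyp}
x\in\Omega,\qquad |u_i-\kappa_i(x,u_1,\dots,u_{i-1})|\le\tfrac{\delta_i}{2}\quad\forall i
\end{equation}
implies $(x,u)\in\cZ$ and $Ax+Bu\in\inte\Omega$.
\end{definition}

A certificate is implemented by rounding. Let $\mathbf s$ be the set-valued step of \cite{FV}, equal to $0$ on negative numbers, to $1$ on positive numbers, and to $[0,1]$ at zero. Every element of
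\[
\mathbf q(v)\coloneqq\sum_{l\ge1}\Big(\mathbf s\big(v-l+\tfrac12\big)-\mathbf s\big(-v-l+\tfrac12\big)\Big)
\]
is within $1/2$ of $v$, and at least one is an integer. Thus, for $x\in\Omega$, the law
\begin{equation}\label{eq:law}
u_i\in w_i+\delta_i\,\mathbf q\Big(\frac{\kappa_i(x,u_1,\dots,u_{i-1})-w_i}{\delta_i}\Big),
\end{equation}
evaluated in the order $i=1,\dots,m$, enforces \eqref{eq:hyp}. It uses only the current state and offset, and the certificate covers all solutions of the regularized closed loop. Integer selections show that a certified matrix is admissible.

\begin{remark}
Suppose that some controller generates a command $r$ for the unquantized plant, while the actuator applies $q\in\Delta\Z^m$. The difference between the actual and the ideal state obeys \eqref{eq:sys} with $u=q-r$ and $w=-r$, and $\cZ$ describes the tolerated deviation. This is the setting of dynamic quantizers \cite{AS}. If $w$ is constant, then \eqref{eq:law} is a static state feedback that uses finitely many grid points on $\Omega$.
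\end{remark}

For an integer $T\ge1$, let $\cU_T(\xi)\subset\R^{mT}$ be the set of real input sequences for which the solution from $x_0=\xi$ satisfies $(x_k,u_k)\in\cZ$ for $0\le k<T$. Define
\begin{equation}\label{eq:Lambda}
v_T\coloneqq\max_{\xi\in\R^n}\vol\cU_T(\xi),\qquad \Lambda\coloneqq\inf_{T\ge1}v_T^{1/T}.
\end{equation}
The sets $\cU_T(\xi)$ are the sections of a compact convex set. Their volume is therefore upper semicontinuous in $\xi$ with compact support, and the maximum exists.

\begin{proposition}\label{prop:basic}
One has $\Lambda=\lim_{T\to\infty}v_T^{1/T}>0$. If $\cZ$ is symmetric, then $v_T=\vol\cU_T(0)$.
\end{proposition}
\begin{proof}
Fubini's theorem gives $v_{T+T'}\le v_Tv_{T'}$, so the infimum is a limit. There is $\varepsilon>0$ such that the inputs $u_k=Kx_k+g_k$ with $|g_k|_\infty\le\varepsilon$ respect $\cZ$ forever from $x_0=0$. The map $g\mapsto u$ is triangular with unit diagonal, so $\Lambda\ge(2\varepsilon)^m$. In the symmetric case $\frac12(\cU_T(\xi)-\cU_T(\xi))\subset\cU_T(0)$, and \eqref{eq:BM} applies.
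\end{proof}

\subsection{Volume and chords of a convex body}
For a compact convex set $C\subset\R^d\times\R$ and $t\ge0$, let
\[
\Pi_tC\coloneqq\{y\in\R^d:\ \exists a\in\R,\ (y,a)\in C,\ (y,a+t)\in C\}.
\]
These are the points above which $C$ has a chord of length at least $t$. The set $\Pi_tC$ is compact, convex, and increasing in $C$. It is a polytope, or symmetric, whenever $C$ is. Taking convex combinations of the endpoints of chords gives
\begin{equation}\label{eq:conc}
\sum_j\theta_j\Pi_{t_j}C_j\subset\Pi_{\sum_j\theta_jt_j}\Big(\sum_j\theta_jC_j\Big)
\end{equation}
for finitely many positive weights $\theta_j$ with sum one. The next lemma is an elementary estimate for log-concave functions, in the spirit of Gr\"unbaum's inequality \cite{Gr}.

\begin{lemma}\label{lem:chord}
For every convex body $C\subset\R^{d+1}$, $d\ge0$, there is $t>0$ such that $t\vol(\Pi_tC)\ge\e^{-1}\vol C$.
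\end{lemma}
\begin{proof}
For $d=0$, take the length of $C$. Otherwise let $G(s)\coloneqq\vol\Pi_sC$, so that $\int_0^\infty G=\vol C$ by Fubini's theorem. The function $G$ is nonincreasing and left-continuous, and it has bounded support. Hence $sG(s)$ attains a positive maximum at some $t>0$. By \eqref{eq:BM} and \eqref{eq:conc}, $G$ is log-concave. If $G(s)>0$ and $\theta\in(0,1)$, log-concavity and the choice of $t$ yield
\[
\theta\ln\frac{G(s)}{G(t)}\le\ln\frac{G(t+\theta(s-t))}{G(t)}\le-\ln\Big(1+\theta\,\frac{s-t}{t}\Big).
\]
Dividing by $\theta$ and letting $\theta\to0$, we find $G(s)\le G(t)\e^{1-s/t}$. Integration over $s\ge0$ gives $\vol C\le\e\,tG(t)$.
\end{proof}

\subsection{Preliminaries on predecessor sets}
For a compact convex set $S\subset\R^n$ and a vector $\delta\in[0,\infty)^m$, define
\begin{align*}
D(S)&\coloneqq\{(x,u)\in\cZ:\ Ax+Bu\in S\},\\
\Pre_\delta(S)&\coloneqq\Pi_{\delta_1}\Pi_{\delta_2}\cdots\Pi_{\delta_m}D(S).
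\end{align*}
Since $\cZ$ is convex, $\sum_j\theta_jD(S_j)\subset D(\sum_j\theta_jS_j)$. Applying \eqref{eq:conc} $m$ times shows that $\Pre$ is concave jointly in the target set and in the steps:
\begin{equation}\label{eq:preconc}
\sum_j\theta_j\Pre_{\delta^j}(S_j)\subset\Pre_{\sum_j\theta_j\delta^j}\Big(\sum_j\theta_jS_j\Big).
\end{equation}

\begin{lemma}\label{lem:feedback}
Let $\delta\in(0,\infty)^m$, and let $S,S'$ be nonempty compact convex sets with $S'\subset\inte S$ and $S\subset\Pre_\delta(S')$. Then $\diag\{\delta_1,\dots,\delta_m\}$ is certified. If $S$ is symmetric, then $\Omega$ can be taken symmetric.
\end{lemma}
\begin{proof}
Cover $S'$ by the interiors of finitely many closed cubes contained in $S$, and let $\Omega$ be their convex hull. If $S$ is symmetric, include the reflected cubes too. Then $S'\subset\inte\Omega$ and $\Omega\subset\Pre_\delta(S')$.

The membership of each vertex of $\Omega$ in $\Pre_\delta(S')$ is witnessed by $2^m$ points of $D(S')$. Let $D_m\subset D(S')$ be the convex hull of all these points, and set $D_{i-1}\coloneqq\Pi_{\delta_i}D_i$. These sets are polytopes, and $\Omega\subset D_0$. For $y\in D_{i-1}$, the set $\{a:(y,a)\in D_i\}$ is an interval of length at least $\delta_i$. Its endpoints are a maximum and a minimum of finitely many affine functions of $y$. Let $\kappa_i$ be the average of these two expressions. By induction on $i$, \eqref{eq:hyp} implies $(x,u_1,\dots,u_i)\in D_i$. Hence $(x,u)\in D(S')$, as required.
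\end{proof}

\section{Invariance and Stability Analysis}
\subsection{The volume criterion}\label{sec:main}
The main result can now be stated.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, and let $\Lambda$ be given by \eqref{eq:Lambda}.
\begin{itemize}
\item[$(i)$] Every admissible $\Delta$ satisfies $\det\Delta\le\Lambda$.
\item[$(ii)$] For every $\theta\in(0,1)$ there is a certified $\Delta$ with $\det\Delta\ge(\theta/\e)^m\Lambda$. If $\cZ$ is symmetric, then $\Omega$ can be taken symmetric.
\item[$(iii)$] Let $d^\star$ be the supremum of $\det\Delta$ over admissible $\Delta$. For every $m$, there is a system with $d^\star=\Lambda$, and there are systems with $d^\star/\Lambda$ arbitrarily close to $\e^{-m}$.
\end{itemize}
In particular, for $m=1$, every step below $\Lambda/\e$ is certified, and no step above $\Lambda$ is admissible.
\end{theorem}

\begin{proof}
\underline{\textit{Proof of $(i)$}}. Let $\xi$ be the initial state of Definition~\ref{def:adm}. The set $\cU_T(\xi)$ meets every coset of the lattice $(\Delta\Z^m)^T$, so its volume is at least $(\det\Delta)^T$. This holds for all $T$, which proves the claim.

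\step{Proof of $(ii)$, time-varying steps}
Fix $T$ with
\begin{equation}\label{eq:T}
2c/T<(1-\theta)(1-\rho),
\end{equation}
and let $\xi$ attain the maximum in \eqref{eq:Lambda}. Starting from the convex body $C_{mT}\coloneqq\cU_T(\xi)$, eliminate the coordinates from last to first by setting $C_{j-1}\coloneqq\Pi_{t_j}C_j$, with $t_j$ given by Lemma~\ref{lem:chord}. Each $C_j\subset\R^j$ has positive volume, so the lemma applies at every stage, and $\vol C_0=1$. Consequently,
\begin{equation}\label{eq:prod}
\prod_{j=1}^{mT}t_j\ge\e^{-mT}v_T\ge(\e^{-m}\Lambda)^T.
\end{equation}
For $0\le k<T$, let $\delta^k\coloneqq(t_{mk+1},\dots,t_{mk+m})$. For $0\le k\le T$, let $\phi_k\colon\R^{mk}\to\R^n$ be the affine map that sends the first $k$ input vectors to the state $x_k$ reached from $\xi$. The sets $S_k\coloneqq\phi_k(C_{mk})$ are nonempty, compact, and convex. Every point of $C_j$ is an initial segment of a point of $\cU_T(\xi)$, so $S_k\subset c\cE$ by \eqref{eq:Eb}. We claim that
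\begin{equation}\label{eq:chain}
S_k\subset\Pre_{\delta^k}(S_{k+1}),\qquad 0\le k<T.
\end{equation}
Indeed, fix $k$ and let $\Phi_i(y,a)\coloneqq(\phi_k(y),a)$ for $y\in\R^{mk}$ and $a\in\R^i$. The property of initial segments gives $\Phi_m(C_{mk+m})\subset D(S_{k+1})$. For $i\ge1$, the map $\Phi_i$ acts as $\Phi_{i-1}$ on all coordinates but the last, which it preserves. Therefore
\[
\Phi_{i-1}(C_{mk+i-1})\subset\Pi_{t_{mk+i}}\Phi_i(C_{mk+i}).
\]
Combining these inclusions for $i=m,\dots,1$ proves \eqref{eq:chain}.

\step{Proof of $(ii)$, averaging over time}
Define
\[
\bar\delta\coloneqq\frac1T\sum_{k=0}^{T-1}\delta^k,\quad
\Gamma\coloneqq\frac1T\sum_{k=0}^{T-1}S_k,\quad
\Gamma'\coloneqq\frac1T\sum_{k=1}^{T}S_k .
\]
Apply the inequality of arithmetic and geometric means to each channel. With \eqref{eq:prod}, this gives
\begin{equation}\label{eq:amgm}
\bar\delta_1\cdots\bar\delta_m\ge\e^{-m}\Lambda .
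\end{equation}
By \eqref{eq:preconc} and \eqref{eq:chain}, $\Gamma\subset\Pre_{\bar\delta}(\Gamma')$. The two averages differ in one summand, and $S_T\subset S_0+2c\cE$. Hence $\Gamma'\subset\Gamma+(2c/T)\cE$.

The linear feedback absorbs this remainder. By \eqref{eq:Ea}, $\cE\subset\Pre_0(\rho\cE)$. Let
\[
S\coloneqq\theta\Gamma+(1-\theta)\cE,\qquad S'\coloneqq\theta\Gamma'+(1-\theta)\rho\cE .
\]
Then $S\subset\Pre_{\theta\bar\delta}(S')$ by \eqref{eq:preconc}, while \eqref{eq:T} gives
\[
S'\subset\theta\Gamma+\big(2c/T+(1-\theta)\rho\big)\cE\subset\inte S .
\]
Lemma~\ref{lem:feedback} certifies the steps $\theta\bar\delta$, and \eqref{eq:amgm} bounds their product. If $\cZ$ is symmetric, Proposition~\ref{prop:basic} allows $\xi=0$, and then all the sets above are symmetric.

\step{Proof of $(iii)$}
Let $m=1$, and let the plant be the shift register whose state lists the last $n$ inputs. For $\cZ=[-1,1]^{n+1}$, one has $\Lambda=2$, and the step $2$ is admissible. Thus $d^\star=\Lambda$.

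Next let $n+1=s^2$ for an integer $s\ge2$, and impose the fuel budget
\[
\cZ=\{(x,u):\ |x|_1+|u|\le s^2\}.
\]
The offsets $w_k\equiv\delta/2$ force $|u_k|\ge\delta/2$ at all times, so $d^\star\le2$. On the other hand, divide time into blocks of length $s$. A window of length $s^2$ meets at most $s+1$ blocks. Hence the constraint holds from $x_0=0$ if each block has $\ell_1$ norm at most $s^2/(s+1)$. The $\ell_1$ ball of radius $R$ in $\R^s$ has volume $(2R)^s/s!$, so
\[
\Lambda\ge\frac{2s^2}{(s+1)(s!)^{1/s}}\longrightarrow2\e\qquad(s\to\infty).
\]
Together with $(ii)$, this gives $d^\star/\Lambda\to\e^{-1}$. For general $m$, take $m$ decoupled copies of these systems. Both $d^\star$ and $\Lambda$ are then raised to the power $m$.

The final assertion follows because a certificate remains valid when a step is reduced.
\end{proof}

\begin{remark}
The proof of $(i)$ applies to any invertible $\Delta$, with $|\det\Delta|$ in place of $\det\Delta$. Thus preview, memory, nonconvex invariant sets, and nonrectangular lattices together improve on the cell volume attainable with \eqref{eq:law} by at most a factor $\e$ per input.
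\end{remark}

A symmetric certificate also provides a global Lyapunov function for the set $\Omega$.

\begin{corollary}\label{cor:lyap}
Let $\Delta$ be certified with a symmetric $\Omega$, let $V$ be the norm with unit ball $\Omega$, and put $\nu\coloneqq\max\{V(x),1\}$. In \eqref{eq:law}, replace $\kappa_i(\cdot)$ by $\nu\kappa_i(\cdot/\nu)$. There is $\lambda<1$ such that, for all $x\in\R^n$, all $w$, and all resulting $u$,
\[
V(Ax+Bu)\le\lambda\max\{V(x),1\},\qquad (x,u)\in\nu\cZ .
\]
Hence every solution enters $\Omega$ in finite time and satisfies the constraints from then on.
\end{corollary}
\begin{proof}
The pairs satisfying \eqref{eq:hyp} form a compact set on which $V(Ax+Bu)<1$. Let $\lambda$ be the maximum of this function there. Under the modified law, the pair $(x,u)/\nu$ satisfies \eqref{eq:hyp}.
\end{proof}

\subsection{Estimates of the growth rate}\label{sec:eval}
Every horizon gives an upper bound on $\Lambda$. For symmetric constraints, the error of this bound is explicit.

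\begin{proposition}\label{prop:finite}
Let $\cZ$ be symmetric, let $\rho^T\le1/2$, and put $\varepsilon\coloneqq1/(mT+1)$. Suppose that the states $x_T$ reached from the origin by inputs in $\cU_T(0)$ are covered by $J$ translates of $\frac\varepsilon2\cE$. Then
\[
\Lambda^T\le v_T\le\e J\Lambda^T .
\]
One can always take $J\le(1+4c(mT+1))^n$.
\end{proposition}
\begin{proof}
Let $\cW_y$ consist of the elements of $\cU_T(0)$ with $x_T\in y+\frac\varepsilon2\cE$. Since $\frac12(\cW_y-\cW_y)\subset\cW_0$, we have $\vol\cW_y\le\vol\cW_0$. Hence $\vol\cW_0\ge v_T/J$.

From any state in $\varepsilon\cE$, the feedback $K$ generates a trajectory that lies in $\varepsilon\cZ$ and has $x_T\in\frac\varepsilon2\cE$. Add any element of $(1-\varepsilon)\cW_0$ to its input sequence. The new trajectory lies in $\cZ$ and ends in $\varepsilon\cE$. Repeating this over $j$ blocks and using Fubini's theorem,
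\[
v_{jT}\ge\big((1-\varepsilon)^{mT}v_T/J\big)^j\ge\big(v_T/(\e J)\big)^j .
\]
Take $j$th roots and let $j\to\infty$. The last claim is the usual volume bound on the number of translates needed to cover $c\cE$.
\end{proof}

When $\cZ$ is a symmetric polytope, $v_T$ is the volume of an explicit polytope in $\R^{mT}$, which randomized algorithms approximate efficiently \cite{DFK}. A lower bound can also be read off from any linear design.

\begin{proposition}\label{prop:noise}
Let $\cZ$ be symmetric and let $A+BF$ be Schur stable. Apply $u_k=Fx_k+g_k$, where the $g_k$ are independent centered Gaussian vectors with covariance $\Sigma\succ0$. If $(x,u)\in\cZ$ with probability $p$ in steady state, then
\[
\Lambda\ge p\sqrt{\det(2\pi\Sigma)} .
\]
\end{proposition}
\begin{proof}
We use two facts about centered Gaussian vectors and closed symmetric convex sets. The probability of such a set does not decrease when the covariance decreases in the semidefinite order \cite{An}. The probability of an intersection of such sets is at least the product of their probabilities \cite{Ro}.

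Start from $x_0=0$. The covariance of $(x_k,u_k)$ is at most its steady-state value, so each event $\{(x_k,u_k)\in\cZ\}$ has probability at least $p$. These events are closed, symmetric, and convex in $g=(g_0,\dots,g_{T-1})$. Their intersection over $k<T$ thus has probability at least $p^T$. The density of $g$ is at most $\det(2\pi\Sigma)^{-T/2}$, and $g\mapsto u$ preserves volume. Hence $v_T\ge p^T\det(2\pi\Sigma)^{T/2}$.
\end{proof}

\begin{corollary}\label{cor:noise}
Let $m=1$, let $\|\cdot\|$ be any norm on $\R^{n+1}$, and let $A+BF$ be Schur stable. Model a quantizer of step $\delta$ by additive Gaussian white noise of variance $\delta^2/12$, and let $\mu$ be the steady-state median of $\|(x,u)\|$ under the gain $F$. Then $\delta$ is certified, with a symmetric $\Omega$, for the constraint $\|(x,u)\|\le7.6\,\mu$.
\end{corollary}
\begin{proof}
For $m=1$, dilating $\cZ$ multiplies $\Lambda$ by the same factor. Proposition~\ref{prop:noise} therefore gives $\Lambda\ge7.6\cdot\frac12\sqrt{\pi/6}\,\delta>\e\delta$. Apply Theorem~\ref{thm:main}.
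\end{proof}

The bound is achieved by the nonlinear law \eqref{eq:law}. Rounding $Fx$ itself need not achieve it.

\subsection{Finite alphabets and quadratic Lyapunov functions}\label{sec:quad}
Let $M\coloneqq\prod_j\max\{1,|\lambda_j(A)|\}$. By comparing volumes of the unstable component, an alphabet that keeps a convex body invariant must have at least $M$ elements, as in \cite{TM}. Constraining only the input amplitude in Theorem~\ref{thm:main} gives a bound in the other direction.

\begin{corollary}\label{cor:alphabet}
For every stabilizable $(A,B)$, there are finite equally spaced sets $\cQ_i\subset\R$ and a symmetric polytope $\Omega$ with nonempty interior such that the following holds. The alphabet $\cQ=\cQ_1\times\dots\times\cQ_m$ has at most $\e^mM$ elements, and a static feedback with values in $\cQ$ maps $\Omega$ into its interior.
\end{corollary}
\begin{proof}
Let $\cZ=\{|x|\le R\}\times[-1,1]^m$. Choose $K,\cE,\rho$ so that \eqref{eq:Ea} holds for all $R\ge1$. Given $T$, take $R$ so large that $\cU_T(0)=[-1,1]^{mT}$. The component of $x_T$ in the real generalized eigenspace of an eigenvalue $\lambda$ is bounded by a polynomial in $T$ times $\max\{1,|\lambda|\}^T$. Hence, for large $T$, Proposition~\ref{prop:finite} applies with $J$ bounded by a polynomial in $T$ times $M^T$. Letting $T\to\infty$ gives $\sup_R\Lambda\ge2^m/M$.

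By Theorem~\ref{thm:main}, for some $R$ there is a certified $\Delta$ with $2^m/\det\Delta<\lfloor\e^mM\rfloor+1$. Necessarily $\delta_i\le2$. Let $N_i\coloneqq\lfloor2/\delta_i\rfloor$, and use the constant offsets $w_i=(N_i-1)\delta_i/2$. The $i$th grid then has exactly $N_i$ points in $[-1,1]$, and these form $\cQ_i$. Finally, the integer $\prod_iN_i$ is at most $2^m/\det\Delta$, and hence at most $\lfloor\e^mM\rfloor$.
\end{proof}

Sublevel sets of quadratic functions admit no such bound.

\begin{theorem}\label{thm:quad}
Let $m=1$ and $n\ge2$. Suppose that $A$ has no eigenvalue in the open unit disc and that $M>1$. Let $\cQ\subset\R$ have $N$ elements, and let $\Omega$ be an ellipsoid with nonempty interior and arbitrary center. If for every $x\in\Omega$ there is $u\in\cQ$ with $Ax+Bu\in\Omega$, then
\[
N\ge\tfrac14(M-1)\ln n .
\]
If moreover $\cQ$ is equally spaced, then
\[
N\ge1+\frac{(M-1)^2}{M}\sqrt{n-1}.
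\]
\end{theorem}
\begin{proof}
\underline{\textit{Preliminary steps}}. The ellipsoid $E\coloneqq A\Omega$ has volume $M\vol\Omega$ and is covered by the sets $\Omega-Bu$, $u\in\cQ$. In particular $B\ne0$. Choose affine coordinates in which these sets are unit balls centered on the vertical axis. The horizontal projection of $E$ has largest semiaxis $s\le1$. Let $2h$ be the length of the vertical chord through the center of $E$. Comparing volumes gives $M\le hs^{n-1}$. Put
\[
\varepsilon\coloneqq\max\Big\{\sqrt{1-s^2},\frac1{\sqrt{n-1}}\Big\},\qquad y\coloneqq\varepsilon\sqrt{n-1}\ge1 .
\]
If $y>1$, then $s^{-(n-1)}\ge\e^{y^2/2}\ge y$. If $y=1$, then $s^{-(n-1)}\ge y$ trivially. Hence
\begin{equation}\label{eq:h}
h\ge My>1.
\end{equation}
Start at the center of the projection, and follow its largest semiaxis in a direction that has nonnegative inner product with that center. For $t\in[0,1]$, consider the vertical line at the fraction $\sqrt{1-t^2}$ of this semiaxis. It meets $E$ in a chord of half-length $ht$, and the height of the midpoint is monotone in $t$. The line is at distance at least $s\sqrt{1-t^2}$ from the axis. Hence its intersection with each ball lies within $\sqrt{\varepsilon^2+t^2}$ of the height of the center of that ball.

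\step{Arbitrary levels}
The height $f(t)$ of one of the two endpoints of the chord satisfies $|f(t)-f(t')|\ge h|t-t'|$ for all $t,t'$. If the endpoints for $t$ and $t'$ lie in the same ball, then
\[
h|t-t'|\le\sqrt{\varepsilon^2+t^2}+\sqrt{\varepsilon^2+t'^2}.
\]
With $t=\varepsilon\sinh\alpha$ and $t'=\varepsilon\sinh\alpha'$, this becomes $h\tanh(|\alpha-\alpha'|/2)\le1$. Thus $|\alpha-\alpha'|\le\ln\frac{h+1}{h-1}\le\frac2{h-1}$. As $\alpha$ ranges over $[0,\arsinh(1/\varepsilon)]$,
\[
N\ge\frac{h-1}2\arsinh\frac{\sqrt{n-1}}y\ge\frac{M-1}2\arsinh\sqrt{n-1}.
\]
The second inequality uses $h-1\ge y(M-1)$ and the concavity of $\arsinh$ on $[0,\infty)$. The first claim follows from $\arsinh\sqrt{n-1}\ge\frac12\ln n$.

\step{Equally spaced levels}
Let $d$ be the distance between consecutive centers, and let $t_0\coloneqq\varepsilon/\sqrt{h^2-1}$. If $t_0<t\le1$, then $ht>\sqrt{\varepsilon^2+t^2}$, so no single ball covers the chord. Two balls must therefore meet on it. Letting $t\downarrow t_0$ gives $d\le2ht_0$. If $t_0\ge1$, the same argument on the central chord gives $d\le2\le2ht_0$. Covering the central chord also requires $(N-1)d+2\ge2h$. Hence
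\[
N-1\ge\frac{(h-1)\sqrt{h^2-1}}{h\varepsilon}\ge\frac h\varepsilon\Big(1-\frac1h\Big)^2,
\]
and \eqref{eq:h} completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}
The three examples have a single input, and all their bounds are analytic.

\begin{example}{Binary and Ternary Control}
By Corollary~\ref{cor:alphabet}, two levels suffice for invariance when $M<3/\e$, and three suffice when $M<4/\e$. For comparison, Hare and Sidorov \cite{HS} treat two levels and controllable plants with all eigenvalues outside the unit circle. They show that the states that can be kept bounded have nonempty interior if $M\le2^{1/n}$.

Now take any controllable plant with no eigenvalue in the open unit disc and $M=2$. Five equally spaced levels suffice with a polyhedral Lyapunov function. By Theorem~\ref{thm:quad}, a quadratic one needs at least $1+\frac12\sqrt{n-1}$ such levels.
\end{example}

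\begin{example}{Ellipsoidal Constraint}
Let $\cZ=\{z:z^\top Qz\le1\}$, with $z=(x,u)$ and $Q\succ0$. The stabilizing solution $P$ of the Riccati equation with weight $Q$ and the optimal gain $F$ satisfy
\[
z^\top Qz+(x^+)^\top Px^+-x^\top Px=\gamma(u-Fx)^2,
\]
where $\gamma=Q_{uu}+B^\top PB$. Summing over time shows that every element of $\cU_T(0)$ satisfies $\gamma\sum_{k<T}(u_k-Fx_k)^2\le T+O(1)$. The volume of the Euclidean ball then gives $\Lambda\le\sqrt{2\pi\e/\gamma}$.

Conversely, take $\Sigma=1/(3\gamma)$ in Proposition~\ref{prop:noise}. The steady-state mean of $z^\top Qz$ is $1/3$, so $p\ge2/3$ by Markov's inequality, and $\Lambda\ge\frac23\sqrt{2\pi/(3\gamma)}$. By Theorem~\ref{thm:main}, the step $0.35/\sqrt\gamma$ is certified, and no step above $4.14/\sqrt\gamma$ is admissible. One Riccati equation thus determines the coarsest step within a factor of $12$, at every order.
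\end{example}

\begin{example}{Peak Error}
Let $L\coloneqq n+1$. Choose signs $a_0,\dots,a_n$, extended by zeros, such that
\[
\Big|\sum_ka_ka_{k-j}\Big|\le\sqrt{2L\ln(2L)}\qquad\forall j\ge1 .
\]
Such signs exist, as in \cite{MM}. For random signs and a fixed lag, the nonzero products are independent signs. By Hoeffding's inequality, each of the $n$ lags fails with probability at most $1/L$.

Consider the shift register with output $y_k=L^{-1/2}\sum_ja_ju_{k-j}$ and the constraints $|x|_\infty\le1$, $|u|\le1$, and $|y|\le1$. From $x_0=0$, the first constraint is redundant. For standard Gaussian inputs, each of the other two holds at each time with probability at least $0.68$. The proof of Proposition~\ref{prop:noise} gives $\Lambda\ge0.68^2\sqrt{2\pi}$. Hence the step $0.42$ is certified for every $n$.

A linear time-invariant quantizer, started at rest, selects the point of $w_k+\delta\Z$ nearest to $\sum_{j\ge1}f_ju_{k-j}$. Then $u=h*r$, where $r$ is the rounding error and $h$ is a causal impulse response with $h_0=1$. Suitable offsets produce any error sequence with $|r_k|<\delta/2$. The constraints therefore require $|h|_1\le2/\delta$ and $|a*h|_1\le2\sqrt L/\delta$. However,
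\[
|a*h|_1\ge\sum_ka_k(a*h)_k\ge L-|h|_1\sqrt{2L\ln(2L)} .
\]
Every such quantizer, of any order, thus needs
\[
\delta\le2\big(1+\sqrt{2\ln(2L)}\big)/\sqrt L ,
\]
which tends to zero as $n$ grows.
\end{example}

\section{Conclusion}
For stabilizable linear plants with compact convex constraints around the origin and arbitrary measured offsets, the largest quantization cell lies between $\e^{-m}\Lambda$ and $\Lambda$. Neither constant can be improved. Memoryless piecewise affine laws with polyhedral certificates approach the lower bound, whereas linear quantizers and quadratic Lyapunov functions can lose factors that grow with the order.

Three limitations remain. The construction gives no polynomial bound on the complexity of the polytope or of the feedback. With several inputs, it controls the product of the steps and does not prescribe their ratios. Finally, the upper bound relies on arbitrary offsets, so a fixed offset may allow coarser steps.

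\end{document}
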